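\documentclass[letterpaper]{article}

\usepackage{amsmath,amssymb}

\newcommand{\ez}{\mathbb{E}}
\newcommand{\pz}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\tilde{\mathbf{X}}}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{The jump process limit of the independence sampler:\\ A short coupling proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\it Running title:} Jump process limit of the independence sampler

\begin{abstract}
An independence sampler for an $n$-dimensional product density can be run by updating $k$ randomly chosen components at a time. Lee and Neal showed that in stationarity, with time speeded up by $n$, a single component converges to a Markov jump process. We give a short, elementary proof of their theorem. The idea is to redraw from the target every component which has just been updated alongside the first. This makes the first component exactly Markov, and a first moment count shows that it is unlikely to notice the change. Neither concentration estimates nor convergence theorems for generators are needed. The proof also removes the assumption of bounded importance weights and gives a coupling error of order $1/n$ for the whole path.
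\end{abstract}

\section{Introduction} \label{S:Intro}

The independence sampler is the Metropolis--Hastings algorithm whose proposals ignore the current state, see \cite{Tierney}. In high dimensions it is usually applied to a few components at a time, and the user must decide how many. Lee and Neal \cite{LN18} studied this question for the target $\pi_n(\mathbf{x}) = \prod_{i=1}^n f(x_i)$, with $k$ components chosen at random in each iteration. Their main result, \cite{LN18}, Theorem 2.2, is that the first component of the stationary sampler, speeded up by $n$, converges weakly to a Markov jump process. Approximately maximising the jump rate over $k$ then leads them to recommend an acceptance rate near $23.4\%$.

The difficulty in the theorem is that the first component is not Markov. Whether it moves depends on its {\it partners}, the other $k-1$ components selected with it, and these may carry information about its past. The proof in \cite{LN18} follows the scheme devised in \cite{RGG97} for the random walk Metropolis algorithm. A fourth moment calculation, which counts the overlaps among four sets of partners, confines the chain to a set on which the averaged acceptance probability is close to its mean. The generators are compared uniformly on that set, and weak convergence is deduced from \cite{EK}, Chapter 4, Corollary 8.7. For the random walk Metropolis algorithm there are other routes, through martingale problems, \cite{DLMR}, and Dirichlet forms, \cite{ZBK}, and couplings are used in \cite{NRY12}. We know of no later proof of the theorem of \cite{LN18}.

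Our approach is to erase the information carried by the partners. We run a second copy of the sampler in which the partners of the first component are redrawn from $f(\cdot)$ as soon as they have been used, and make two observations:
\begin{enumerate}
\item In the second copy the first component is exactly a Markov chain. It is the limiting jump process with geometric waiting times in place of exponential ones.
\item Over $O(n)$ iterations the two copies come to differ in only $O(1)$ components on average, and the first component is unlikely to be selected together with any of these.
\end{enumerate}

Both ideas have precedents in kinetic theory. Giving a particle a fresh equilibrium partner at each collision defines the Maxwellian thermostat, which is compared with a finite reservoir for Kac's model in \cite{BLTV}. Closest in method are Graham and M\'el\'eard \cite{GM94,GM97}, who obtain total variation bounds on path space for interacting jump systems by following chains of interactions and coupling the resulting graph to a tree. Our count is an elementary form of their argument. Because the product law is invariant here, redrawing the partners lets us do without the graph, the tree and the nonlinear limit process. No result from these papers is used.

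Section \ref{S:Theo} defines the sampler and proves the theorem. Section \ref{S:Ex} gives some examples, and Section \ref{S:Conc} comments on the scope of the proof. The routine passage from geometric to exponential waiting times is written out in Appendix \ref{app:A}.

\section{Convergence of the independence sampler} \label{S:Theo}

Let $f(\cdot)$ and $q(\cdot)$ be probability densities on $\mathbb{R}$ with $q>0$ on $E = \{x; f(x)>0\}$. Put $\omega = f/q$ on $E$ and $\omega = 0$ elsewhere. In \cite{LN18} it is also assumed that $\omega$ is bounded, which we shall not need. Fix $k \in \mathbb{N}$ and let $n>k$.

The sampler $\bX^n_s = (X^n_{s,1}, \ldots, X^n_{s,n})$, $s=0,1,\ldots$, moves on $E^n$ as follows. Iteration $s$ uses a uniformly chosen $k$-element subset $B_s$ of $\{1,\ldots,n\}$, called the {\it block}, proposals $Y_{s,j} \sim q(\cdot)$, and $U_s \sim U(0,1)$, all independent of each other and of the past. If
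\begin{equation} \label{eq:acc}
U_s \leq \prod_{j \in B_s} \frac{\omega(Y_{s,j})}{\omega(X^n_{s-1,j})},
\end{equation}
then each component $j \in B_s$ is replaced by $Y_{s,j}$, and otherwise nothing changes. The update of a given block preserves $\pi_k$, by the usual detailed balance argument: the density $\prod_j f(x_j) q(y_j) \wedge \prod_j f(y_j) q(x_j)$ of an accepted move is symmetric in $\mathbf{x}$ and $\mathbf{y}$. For $t \geq 0$, write $\mathbf{Z}^n_t = \bX^n_{[nt]}$.

To describe the limit, let $X_i \sim f(\cdot)$ and $Y_i \sim q(\cdot)$ be independent and, as in \cite{LN18}, for $x \in E$ set
\begin{equation} \label{eq:H}
H^\ast(y,x) = \ez \left[ 1 \wedge \frac{\omega(y)}{\omega(x)} \prod_{i=1}^{k-1} \frac{\omega(Y_i)}{\omega(X_i)} \right].
\end{equation}
Let $K$ be the Markov kernel which, from $x$, proposes $y \sim q(\cdot)$, moves there with probability $H^\ast(y,x)$, and otherwise stays at $x$. Thus $K$ describes the update of a component whose partners are independent draws from $f(\cdot)$. Let $\xi_0, \xi_1, \ldots$ be a Markov chain with kernel $K$ and $\xi_0 \sim f(\cdot)$, and let $N_t$ be an independent Poisson process of rate $k$. Then $Z_t = \xi_{N_t}$ is the Markov jump process, started from $f(\cdot)$, with generator $G = k(K-\mathrm{Id})$. That is,
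\begin{equation} \label{eq:G}
G h(x) = k \int \{h(y) - h(x)\} H^\ast(y,x) q(y) \, dy
\end{equation}
for all bounded measurable $h$, and in particular for $h \in C_c^\infty$.

The discrete time counterpart of $Z$ is the Markov chain $V^n_0, V^n_1, \ldots$ with $V^n_0 \sim f(\cdot)$ and kernel
\begin{equation} \label{eq:lazy}
\left(1 - \frac{k}{n}\right) \mathrm{Id} + \frac{k}{n} K.
\end{equation}
We write $\Rightarrow$ for weak convergence in the Skorokhod space $D_{\mathbb{R}}[0,\infty)$. The following standard fact holds for any kernel $K$ and is proved in Appendix \ref{app:A}.

\begin{lemma} \label{Lemma1}
As $n \rightarrow \infty$, $V^n_{[n \cdot]} \Rightarrow Z_\cdot$.
\end{lemma}

The first assertion below is \cite{LN18}, Theorem 2.2.

\begin{theorem} \label{Thm}
Fix $k \in \mathbb{N}$ and suppose that $\bX^n_0 \sim \pi_n$. Then $Z^n_{\cdot,1} \Rightarrow Z_\cdot$ as $n \rightarrow \infty$. Moreover, for each $n>k$ the chains $\bX^n$ and $V^n$ can be coupled so that, for all $t \geq 0$,
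\begin{equation} \label{eq:bound}
\pz \left( X^n_{s,1} \neq V^n_s \mbox{ for some } s \leq nt \right) \leq \frac{e^{k(k-1)t} - 1}{n-1}.
\end{equation}
\end{theorem}

\noindent {\bf Proof.}
We drop the superscript $n$. Let $\tX$ be a second copy of the sampler, with the same starting point, blocks, proposals and uniforms as $\bX$, and with one extra rule:
\begin{quote}
{\it At the end of any iteration whose block contains $1$, whether or not the move was accepted, overwrite the other $k-1$ components of the block with fresh independent draws from $f(\cdot)$.}
\end{quote}
Set $V_s = \tilde{X}_{s,1}$ and $\tX^-_s = (\tilde{X}_{s,2}, \ldots, \tilde{X}_{s,n})$.

\medskip
\noindent {\it Step 1: $V$ is Markov with kernel \eqref{eq:lazy}.}
We show by induction that
\begin{equation} \label{eq:ind}
\tX^-_s \sim \pi_{n-1}, \quad \mbox{independently of } (V_0, \ldots, V_s).
\end{equation}
This holds for $s=0$. Assume it for $s$, and condition on $V_0, \ldots, V_s$ and $B_{s+1}$. The components of $\tX^-_s$ are then still independent with density $f(\cdot)$.
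\begin{itemize}
\item If $1 \notin B_{s+1}$, then $V_{s+1} = V_s$. The update involves only the block and preserves $\pi_k$ there, so $\tX^-_{s+1} \sim \pi_{n-1}$.
\item If $1 \in B_{s+1}$, then the partners are independent draws from $f(\cdot)$, so $V_{s+1} \sim K(V_s, \cdot)$. The vector $\tX^-_{s+1}$ consists of components outside the block and of fresh draws. None of these was used to compute $V_{s+1}$, so $\tX^-_{s+1} \sim \pi_{n-1}$ independently of $V_{s+1}$.
\end{itemize}
This proves \eqref{eq:ind} for $s+1$. Given $V_0, \ldots, V_s$, the second case has probability $k/n$, and so $V$ is Markov with kernel \eqref{eq:lazy}.

\medskip
\noindent {\it Step 2: the first components rarely separate.}
Write $c = k(k-1)$ and
\[
D_s = \{1\} \cup \{ j; X_{s,j} \neq \tilde{X}_{s,j} \},
\]
so that $D_0 = \{1\}$. If $B_{s+1}$ misses $D_s$, then both copies make the same move, nothing is overwritten, and $D_{s+1} = D_s$. Given the past, $B_{s+1}$ meets $D_s$ with probability at most $k|D_s|/n$, and it then adds at most $k-1$ elements. Hence
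\begin{equation} \label{eq:growth}
\ez |D_{s+1}| \leq (1 + c/n) \, \ez |D_s|, \qquad \mbox{and so} \qquad \ez |D_s| \leq (1+c/n)^s.
\end{equation}
If the first components differ for the first time at iteration $s+1$, then $B_{s+1}$ contains $1$. It also contains another element of $D_s$, for otherwise the copies would agree on the whole block and make the same decision in \eqref{eq:acc}. A given pair of indices lies in $B_{s+1}$ with probability $c/\{n(n-1)\}$, independently of $D_s$. By \eqref{eq:growth}, the probability in \eqref{eq:bound} is therefore at most
\[
\frac{c}{n(n-1)} \sum_{s=0}^{[nt]-1} \left(1 + \frac{c}{n}\right)^s = \frac{(1+c/n)^{[nt]} - 1}{n-1} \leq \frac{e^{ct}-1}{n-1}.
\]

Thus on every bounded time interval $Z^n_{\cdot,1}$ and $V^n_{[n\cdot]}$ coincide with probability tending to one, so their Skorokhod distance tends to zero in probability. They consequently have the same weak limit, which is $Z$ by Lemma \ref{Lemma1}. \hfill $\square$

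\section{Examples} \label{S:Ex}

\subsection{Uniform and Gaussian targets}

Take the $U(0,1)$ target and $U(0,1+\epsilon)$ proposal of \cite{LN18}, Section 2. A move is accepted exactly when all $k$ proposals fall in $(0,1)$, so the two copies always make the same decision and their first components never separate. The limit $Z$ is redrawn from $f(\cdot)$ at rate $k(1+\epsilon)^{-k}$.

For a $N(0,1)$ target and a $N(0,\lambda^2)$ proposal, $\omega(x) = \lambda \exp\{(\lambda^{-2}-1)x^2/2\}$. This is bounded only for $\lambda \geq 1$, the range considered in \cite{LN18}, Section 3.1. Theorem \ref{Thm} applies to every $\lambda>0$, with the same bound \eqref{eq:bound}.

\subsection{Other block updates}

The proof uses only two features of the update: it involves no component outside the block, and it preserves $\pi_k$. Let $R$ be any Markov kernel on $E^k$ which preserves $\pi_k$, and apply it to the components of the block in increasing order of index. Realise $R$ as a function of the current values and an independent uniform variable, shared by the two copies. Then Theorem \ref{Thm} holds, with the same proof, for the jump process with generator $k(K - \mathrm{Id})$, where now
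\[
K(x,A) = \int R\big( (x,\mathbf{z}), A \times E^{k-1} \big) \, \pi_{k-1}(\mathbf{z}) \, d\mathbf{z}.
\]
This covers, for instance, Barker's acceptance rule and random walk Metropolis updates of $k$ components with a fixed step size.

\section{Conclusions} \label{S:Conc}

The jump process limit of \cite{LN18} follows from one coupling and the first moment recursion \eqref{eq:growth}. The acceptance probability is never estimated, since $H^\ast$ is the exact acceptance probability of the first component in the second copy. This is why no moment calculation for it, no exceptional set and no comparison of generators is required, and why \eqref{eq:bound} does not depend on $f(\cdot)$ or $q(\cdot)$.

Like the original theorem, our result concerns fixed $k$ and a stationary start. The constant in \eqref{eq:bound} grows quickly with $k$ and $t$, and we have not tried to optimise it. The $23.4\%$ guideline of \cite{LN18} comes from a further, large $k$ approximation to the jump rate of $Z$, which is separate from the limit theorem and is not revisited here.

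\appendix

\section{Proof of Lemma \ref{Lemma1}} \label{app:A}

Recall that $z_n \rightarrow z$ in $D_{\mathbb{R}}[0,\infty)$ if there are increasing homeomorphisms $\gamma_n$ of $[0,\infty)$ such that $\gamma_n(t) \rightarrow t$ and $z_n(\gamma_n(t)) \rightarrow z(t)$, both uniformly on bounded intervals, see \cite{EK}, Chapter 3, Section 5.

Let $T_0 = 0$, let $T_1 < T_2 < \ldots$ be the points of the Poisson process $N$, and put
\[
a_n = -\frac{1}{k} \log\left(1 - \frac{k}{n}\right), \qquad T^n_i = \frac{1}{n} \sum_{j=1}^i \left\lceil \frac{T_j - T_{j-1}}{a_n} \right\rceil .
\]
The summands are independent, and each exceeds an integer $m \geq 0$ with probability $e^{-k a_n m} = (1-k/n)^m$. They are therefore distributed as the waiting times between uses of $K$ in \eqref{eq:lazy}, and the process $\hat{Z}^n$ which equals $\xi_i$ on $[T^n_i, T^n_{i+1})$ has the law of $V^n_{[n\cdot]}$.

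Let $\gamma_n$ send $T_i$ to $T^n_i$ for every $i$ and be linear in between, so that $\hat{Z}^n_{\gamma_n(t)} = Z_t$ for all $t$. Almost surely both sequences of times increase strictly to infinity, so $\gamma_n$ is an increasing homeomorphism. Since $n a_n \rightarrow 1$, we have $T^n_i \rightarrow T_i$ for each $i$, and hence $\gamma_n(t) \rightarrow t$ uniformly on bounded intervals. Thus $\hat{Z}^n \rightarrow Z$ almost surely in $D_{\mathbb{R}}[0,\infty)$, which proves the lemma. \hfill $\square$

\end{document}
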